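# Auxiliary columns of bounded norm and stability of $\ell_1$ minimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wojtaszczyk [17] showed that the estimate
$$\|\Delta(\Phi x+r)-x\|_2\le A\big(\|r\|_2+k^{-1/2}\sigma_k^1(x)\big)\tag{1}$$
can be obtained for a prescribed $n\times N$ matrix $\Phi$ with RIP by appending $N$ normalised Gaussian columns and then using $\ell_1$ minimisation. We determine how far the number $M$ of such columns can be reduced. Throughout, $k$ is a small fixed multiple of $n/\log(N/n)$, and $k$ and $N/n$ are large.

For $2n\le M\le e^n$ columns of norm at most $\rho$, chosen in the best way for the worst $\Phi$, the constant $A$ has exact order $1+\rho^{-1}\sqrt{\log(N/n)/\log(M/n)}$. If $\rho=1$ and $M\ge n^2$, this order is attained on tight frames. One auxiliary matrix giving bounded $A$ for all RIP matrices needs $e^{cn}$ columns, whatever their norms. For Bernoulli matrices we find the exact order for $n\le M\le e^n$ columns of norm at most one. Polynomially many such columns suffice if and only if $k\gtrsim\sqrt n$, and then the identity matrix suffices.

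## 1 General description of the problem

A signal $x\in\mathbb R^N$ is observed through $y=\Phi x+r\in\mathbb R^n$, where the size of the error $r$ is unknown. We write $\sigma_k^1(x)$ for the $\ell_1$ distance from $x$ to the $k$-sparse vectors, and $\mathcal B_p$ for the unit ball of $\|\cdot\|_p$. The basic decoder is
$$\Delta_1(y)=\operatorname{Argmin}\{\|z\|_1:\Phi z=y\}.$$

**Definition 1.1** *A matrix $\Phi$ has RIP$(m,\delta)$ if $(1-\delta)\|x\|_2\le\|\Phi x\|_2\le(1+\delta)\|x\|_2$ for all $m$-sparse $x$.*

As in [17], a random matrix is called *standard* if its entries are i.i.d., symmetric and subgaussian, with variance $1/n$. A standard matrix has RIP$(m,\delta)$ with probability at least $1-2e^{-c_1n}$ provided $m\log(eN/m)\le c_1n$. Here $c_1>0$ depends on $\delta$ and on the subgaussian constant. For this and other routine estimates on random matrices see [5, 15].

We fix a sufficiently small $\kappa>0$ and put
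$$L=\log(N/n),\qquad k=\lfloor\kappa n/L\rfloor,\qquad K=256k.$$
**We always assume that $N/n$ and $k$ exceed a constant depending on $\kappa$.** In particular $\kappa n/2\le kL\le\kappa n$ and $n$ is large. The ratio $K\log(eN/K)/n$ is as small as we wish when $\kappa$ is small.

The constants $c,C$, and those implied by $\asymp$, depend only on $\kappa$. For standard matrices, they and the thresholds above may also depend on the subgaussian constant. *Overwhelming probability* means probability at least $1-e^{-cn}$. By $\mathcal R$ we denote the set of $n\times N$ matrices with RIP$(K,1/10)$.

## 2 Stability with auxiliary columns

The known proofs of (1) for $\Delta_1$ use two inclusions, each valid with overwhelming probability. If $G$ is an $n\times M$ matrix of independent $N(0,1)$ variables and $M\ge2n$, then
$$G(\mathcal B_1)\supset c\sqrt{\log(M/n)}\,\mathcal B_2,\tag{2}$$
see [6, 16]. If $\Phi$ is standard, then
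$$\Phi(\mathcal B_1)\supset cn^{-1/2}\big(\mathcal B_\infty\cap\sqrt L\,\mathcal B_2\big),\tag{3}$$
see [10], and [7] for extensions. Inclusion (2) is the LQ property, and it gives (1) for Gaussian matrices [16]. Inclusion (3) gives (1) with $\max(\|r\|_2,\sqrt L\|r\|_\infty)$ in place of $\|r\|_2$ [4, 17]. The following decoder was introduced in [17, §5] to remove this loss without changing $\Phi$.

**Definition 2.1** *Let $\Psi$ be an $n\times M$ matrix. We put $\Delta_\Psi(y)=z$, where $(z,w)$ minimises $\|z\|_1+\|w\|_1$ subject to $\Phi z+\Psi w=y$. By $A(\Phi,\Psi)$ we denote the least $A$ such that (1) holds for all $x$, $r$ and all minimisers. It is infinite if there is no such $A$ or if $(\Phi,\Psi)$ is not onto.*

In [17] the matrix $\Psi$ is Gaussian, with $M=N$ columns of norm close to one. Let $\mathcal A(M,\rho)$ be the set of $n\times M$ matrices whose columns have Euclidean norm at most $\rho$.

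**Theorem 2.2** *For $2n\le M\le e^n$ and $\rho>0$,*
$$\sup_{\Phi\in\mathcal R}\ \inf_{\Psi\in\mathcal A(M,\rho)}A(\Phi,\Psi)\ \asymp\ 1+\frac1\rho\sqrt{\frac{L}{\log(M/n)}}.$$
*The upper bound is achieved, with overwhelming probability for each fixed $\Phi$, by a random $\Psi$ whose law does not depend on $\Phi$.*

Thus, in this range of $M$, a constant $A$ with normalised columns requires $M\ge n(N/n)^{c/A^2}$, even when the columns are designed for $\Phi$. The bound on the norms matters, because $2n$ random columns of norm about $\sqrt L$ are enough. Long columns do not help, however, if $\Psi$ must serve all $\Phi$.

**Corollary 2.3** *For $2n\le M\le e^n$, with the infimum over all $n\times M$ matrices,*
$$\inf_\Psi\ \sup_{\Phi\in\mathcal R}A(\Phi,\Psi)\ \asymp\ \sqrt{\frac n{\log(M/n)}}.$$

The example behind Theorem 2.2 has small singular values. The obstruction persists without them.

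**Theorem 2.4** *For every $M\ge n$ there is $\Phi\in\mathcal R$ with $\Phi\Phi^T=\frac Nn I$ such that*
$$A(\Phi,\Psi)\ge c\Big(1+\sqrt{L/\log M}\Big)\qquad\text{for all }\Psi\in\mathcal A(M,1).$$

By Theorem 2.2 this is sharp for $n^2\le M\le e^n$. We do not determine the order for tight frames when $M=n^{1+o(1)}$.

For matrices with independent entries the answer is different. For $n\le M\le e^n$ let $t=t(M)\in[1/2,n]$ be the solution of
$$t\log(en/t)=\log M.$$

**Theorem 2.5** *Let $n\le M\le e^n$.*

*(a) There is a deterministic $\Psi\in\mathcal A(M,1)$ such that a standard matrix $\Phi$ satisfies, with overwhelming probability,*
$$A(\Phi,\Psi)\le C\Big(1+\Big(\frac{L^2}{n\,t(M)}\Big)^{1/4}\Big).$$
*For $M=n$ it is the identity matrix.*

*(b) A Bernoulli matrix $\Phi$ satisfies, with overwhelming probability,*
$$A(\Phi,\Psi)\ge c\Big(1+\Big(\frac{L^2}{n\,t(M)}\Big)^{1/4}\Big)\qquad\text{for all }\Psi\in\mathcal A(M,1).$$

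So if $L\lesssim\sqrt n$, that is $k\gtrsim\sqrt n$, the identity can replace the $N$ Gaussian columns for every standard matrix. If $L/\sqrt n\to\infty$, bounded $A$ for a Bernoulli matrix requires $\log M\gtrsim(L^2/n)\log(en/L)$. This is a superpolynomial number of normalised columns.

Let us compare with other work. The identity was appended to $\Phi$ in [9] in order to correct sparse errors. Random auxiliary columns appear as the Noise Collector of [12], where the aim is support recovery. Petersen and Jung [13] prove robustness of the decoders minimising $\|z\|_1+\lambda\|y-\Phi z\|$ for a general norm. With the Euclidean norm this is the square root LASSO, which gives (1) for all RIP matrices at once. The decoder $\Delta_\Psi$ corresponds to the norm with unit ball $\Psi(\mathcal B_1)$, so Corollary 2.3 says that a polytope with the same property has exponentially many vertices.

The quantity $\log(M/n)$ is familiar from the volume estimates of [3, 6], which give obstructions to LQ. These do not by themselves bound $A$ from below. A large value of $\|z\|_1+\|w\|_1$ may come from the discarded part $w$, or from a vector $z$ with small Euclidean norm. Lemma 3.2 below lets us locate the error on the support of the signal.

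## 3 Norm $\|\cdot\|_\Gamma$

For a matrix $\Gamma$ put $\|y\|_\Gamma=\min\{\|z\|_1:\Gamma z=y\}$. In the first two lemmas $\Gamma=(\Phi,\Psi)$ is onto. We use the block decomposition of [2]: after the $m$ largest entries of a vector $h$ are removed, the rest is a sum of $m$-sparse vectors $h_i$ with
$$\sum_i\|h_i\|_2\le\|h\|_1/\sqrt m.\tag{4}$$
The first lemma is a version of the usual argument for upper bounds (cf. [2, 13, 16]).

**Lemma 3.1** *Let $\Phi\in\mathcal R$ and let $\mathcal F$ be a family of subspaces of $\mathbb R^n$. Suppose that*

*(i) $\operatorname{dist}(\Phi h,F)\ge\|h\|_2/2$ for all $K$-sparse $h$ and all $F\in\mathcal F$;*

*(ii) for every $w$ there is $F\in\mathcal F$ with $\operatorname{dist}(\Psi w,F)\le\|w\|_1/\sqrt K$.*

*Then*
$$\|\Delta_\Psi(\Phi x+r)-x\|_2\le4\|r\|_2+\frac{\sigma_k^1(x)}{\sqrt k}+\frac{\|r\|_\Gamma}{2\sqrt k}.$$

*Proof.* Let $(z,w)$ be a minimiser and $h=z-x$, so that $\Phi h+\Psi w=r$. Let $h_0$ consist of the $K$ largest entries of $h$. By (i), (ii) and (4),
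$$\tfrac12\|h_0\|_2\le\|r\|_2+(1.1\|h\|_1+\|w\|_1)/\sqrt K.$$
Using (4) again and $\sqrt K=16\sqrt k$, we get
$$\|h\|_2\le2\|r\|_2+\frac{\|h\|_1+\|w\|_1}{4\sqrt k}.\tag{5}$$
Splitting the coordinates into the $k$ largest ones of $x$ and the others gives
$$\|z\|_1\ge\|x\|_1+\|h\|_1-2\sqrt k\|h\|_2-2\sigma_k^1(x).\tag{6}$$
By minimality $\|z\|_1+\|w\|_1\le\|x\|_1+\|r\|_\Gamma$. Hence
$$\|h\|_1+\|w\|_1\le2\sqrt k\|h\|_2+2\sigma_k^1(x)+\|r\|_\Gamma,$$
and it remains to insert this in (5). ∎

**Lemma 3.2** *Suppose that $\|\Phi^Tu\|_\infty\le1$ and $\|\Psi^Tu\|_\infty\le1$. Then for every $k$-sparse $x$ and every $r\ne0$,*
$$2\sqrt k\,\|r\|_2\,A(\Phi,\Psi)\ \ge\ \langle u,r\rangle+\|x\|_1-\|r+\Phi x\|_\Phi.$$

*Proof.* Keep the notation of the previous proof. We have $\langle u,r\rangle\le\|h\|_1+\|w\|_1$. Inequality (6) needs no assumption on $\Phi$, so
$$\|r+\Phi x\|_\Phi\ge\|z\|_1+\|w\|_1\ge\|x\|_1+\langle u,r\rangle-2\sqrt k\|h\|_2.$$
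Finally, $\|h\|_2\le A(\Phi,\Psi)\|r\|_2$. ∎

We also have the trivial bound
$$A(\Phi,\Psi)\ge0.9\qquad\text{for }\Phi\in\mathcal R.\tag{7}$$
Indeed, if $A$ is finite then $\Delta_\Psi(\Phi e_1)=e_1$, and we can apply (1) with $x=0$ and $r=\Phi e_1$.

To apply Lemma 3.2 we need inclusions like (2) and (3) with constants close to optimal. They come from the following known consequence of the $\varepsilon$-net theorem (compare [7]).

**Lemma 3.3** *Let $0<\alpha<1$, let $L\ge L_0(\alpha)$, and let $X_1,\dots,X_N$ be independent copies of a random vector $\xi\in\mathbb R^n$. With probability at least $1-e^{-n}$, their convex hull contains every $y$ such that*
$$\mathbb P(\langle\xi-y,w\rangle\ge0)\ge e^{-\alpha L}\qquad\text{for all }w.$$

*Proof.* Half-spaces have VC dimension $n+1$. By [1], if $pN\ge8$, the probability that the sample misses some half-space of measure greater than $p$ is at most
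$$2\big(2eN/(n+1)\big)^{n+1}2^{-pN/2}.$$
For $p=e^{-\alpha L}/2$ we have $pN=ne^{(1-\alpha)L}/2$, so this is at most $e^{-n}$ when $L$ is large. If $y$ lies outside the convex hull, the sample misses a closed half-space whose boundary contains $y$. ∎

## 4 Arbitrary matrices satisfying RIP

In this section $\ell=\log(M/n)\ge\log2$.

*Proof of the lower bound in Theorem 2.2.* Put $\eta=\kappa/100$, $a=\sqrt{2L}$, $n_2=\lfloor n/2\rfloor$ and $n_1=n-n_2$. Let $G$ be an $n\times N$ matrix of independent $N(0,1)$ variables, split into blocks $G'$ and $G''$ with $n_1$ and $n_2$ rows. We fix a realisation such that

- $G'/\sqrt{n_1}$ and $G''/\sqrt{n_2}$ have RIP$(K,1/20)$;
- all columns $g''_j$ of $G''$ have norm at most $(1+\eta)\sqrt{n_2}$;
- $G(\mathcal B_1)\supset(1-\eta)a\,\mathcal B_2$.

The second property fails with probability at most $Ne^{-\eta^2n_2/2}$. This is small because $\log N\le\kappa n/k+\log n$ and $k$ is large. The third follows from Lemma 3.3, since an $N(0,1)$ variable exceeds $(1-\eta)a$ with probability at least $e^{-(1-\eta)L}$ for large $L$.

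Put
$$b=\sqrt{2\log\frac{40M}{\eta^2n}}\le C\sqrt\ell,\qquad\theta=\frac{2\rho b}{a}.$$
It suffices to find $\Phi\in\mathcal R$ with $A(\Phi,\Psi)\ge c/\theta$ for all $\Psi\in\mathcal A(M,\rho)$. By (7) we may assume $\theta\le1/4$. Let
$$D=n_1^{-1/2}\operatorname{diag}(I_{n_1},\theta I_{n_2}),\qquad\Phi=DG.$$
Then $\Phi\in\mathcal R$.

Take any $\Psi\in\mathcal A(M,\rho)$, with columns $\psi_i$. We claim that some $v\in\mathbb R^{n_2}$ satisfies $\|v\|_2\ge(1-\eta)\sqrt{n_2}$ and
$$|\langle g_j'',v\rangle|\le(1+\eta)^2a\sqrt{n_2}\quad(j\le N),\qquad|\langle\psi_i,(0,v)\rangle|\le\rho b\quad(i\le M).\tag{8}$$
We use Gluskin's method [6]. Šidák's inequality [14] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So a standard Gaussian vector satisfies (8) with probability at least
$$(1-e^{-(1+\eta)^2L})^N(1-e^{-b^2/2})^M\ge\exp\big(-2ne^{-2\eta L}-\eta^2n/20\big)\ge e^{-\eta^2n/10}.$$
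Its norm is less than $(1-\eta)\sqrt{n_2}$ with probability at most $e^{-\eta^2n/4}$. This proves the claim.

Define
$$u=\frac{\sqrt{n_1}}{\theta(1+\eta)^2a\sqrt{n_2}}\,(0,v),\qquad f=\frac{(0,v)}{\|v\|_2},\qquad r=aDf.$$
By (8) and the choice of $\theta$, the vector $u$ satisfies the hypothesis of Lemma 3.2. Moreover,
$$\|r\|_2=\frac{a\theta}{\sqrt{n_1}},\qquad\langle u,r\rangle\ge\frac{1-\eta}{(1+\eta)^2}\ge1-3\eta.$$

Let $x$ have $k$ nonzero entries, all equal to $\kappa/(2k)$ or all equal to $-\kappa/(2k)$. Choose the sign so that $\langle Gx,f\rangle\le0$. Since $\|Gx\|_2^2\le2n\|x\|_2^2\le\kappa a^2/2$, we have $\|af+Gx\|_2\le a(1+\kappa/4)$. Therefore
$$\|r+\Phi x\|_\Phi=\|af+Gx\|_G\le\frac{1+\kappa/4}{1-\eta}\le1+\frac\kappa4+2\eta.$$
As $\|x\|_1=\kappa/2$, Lemma 3.2 gives
$$2\sqrt k\,\|r\|_2\,A(\Phi,\Psi)\ge\kappa/4-5\eta=\kappa/5.$$
Since $ka^2\le2\kappa n$, we get $A(\Phi,\Psi)\ge c/\theta$. ∎

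*Proof of the upper bound in Theorem 2.2.* Let $\varepsilon$ be a small absolute constant. We may assume $M\le e^{\varepsilon n}$, because reducing $M$ to this size changes $\ell$ by a bounded factor and the other columns can be set to zero. Put $m=\lfloor\varepsilon n/\ell\rfloor\ge1$. Then $m\log(eM/m)/n$ is small when $\varepsilon$ is small.

Let $G$ now be an $n\times M$ matrix of independent $N(0,1)$ variables. With overwhelming probability (2) holds and $G/\sqrt n$ has RIP$(m,1/10)$.

Let $P$ be the orthogonal projection onto the span of $K$ columns of $\Phi$, and let $G_T$ consist of $m$ columns of $G$. With probability at least $1-e^{-n/200}$,
$$\|PG_T\|\le\sqrt K+\sqrt m+\sqrt n/10\le\sqrt n/3.$$
There are $\binom NK\binom Mm\le e^{n/400}$ such pairs. So with overwhelming probability the cosine of the angle between any two such spans is at most $1/2$. Thus (i) of Lemma 3.1 holds for the family $\mathcal F$ of spans of $m$ columns of $G$.

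Take $\Psi=\lambda G/\sqrt n$ with $\lambda=\frac12\min(\rho,\sqrt{m/K})$. Then $\Psi\in\mathcal A(M,\rho)$, and (4) gives (ii). By (2) and $K/m\le C\ell/L$,
$$\frac{\|r\|_\Gamma}{\sqrt k}\le\frac C\lambda\sqrt{\frac L\ell}\,\|r\|_2\le C\Big(1+\frac1\rho\sqrt{\frac L\ell}\Big)\|r\|_2.$$
Lemma 3.1 completes the proof. ∎

*Proof of Corollary 2.3.* For the upper bound, take $G$ as in the last proof and $\Psi=G/(2\sqrt{nK})$. Its columns have norm at most $1/\sqrt K$, so Lemma 3.1 applies to every $\Phi\in\mathcal R$ with $\mathcal F=\{\{0\}\}$. By (2) we get $A(\Phi,\Psi)\le C\sqrt{n/\ell}$.

For the lower bound, suppose first that $\Psi$ has a column $\psi$ with $\|\psi\|_2>1.1/\sqrt k$. Let $x$ have $k$ entries equal to one and the others zero. The class $\mathcal R$ is invariant under rotations of $\mathbb R^n$, so some $\Phi\in\mathcal R$ has $\Phi x=s\psi$ with $0<s<k=\|x\|_1$. Then $x$ is not recovered from $\Phi x$, and $A(\Phi,\Psi)=\infty$.

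Otherwise $\Psi\in\mathcal A(M,1.1/\sqrt k)$. Theorem 2.2 then gives $\Phi\in\mathcal R$ with $A(\Phi,\Psi)\ge c\sqrt{kL/\ell}\asymp\sqrt{n/\ell}$. ∎

## 5 Tight frames

We condition Gaussian columns to lie in many slabs. The slabs are wide enough to leave the covariance almost unchanged. They are also so numerous that one of them contains all the auxiliary columns, in the same normalisation.

*Proof of Theorem 2.4.* Let $J=nM\le M^2$, and draw $u_1,\dots,u_J$ independently and uniformly from the unit sphere. A matrix formed by $n$ of them has norm at most $C(1+s/\sqrt n)$ with probability at least $1-2e^{-s^2}$ [15, Theorem 4.6.1]. By a union bound over at most $J^n$ sets, we can fix the $u_i$ so that
$$\sum_{i\in I}\langle\psi,u_i\rangle^2\le C_0\|\psi\|_2^2\log M\qquad\text{for all }\psi\text{ and all }I\text{ with }\#I=n.\tag{9}$$

Put $\beta=\sqrt\kappa/8$, $\eta=\beta/8$ and $\tau^2=\max(4C_0,8\eta^{-2})\log M$. Let
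$$Q=\{y:\ |\langle y,u_i\rangle|\le\tau\text{ for all }i\le J\}.$$
A standard Gaussian vector $g$ satisfies
$$\mathbb P(g\notin\eta Q)\le Je^{-\eta^2\tau^2/2}\le n^{-2}.\tag{10}$$
Let $X$ be the $n\times N$ matrix formed by the first $N$ members of an i.i.d. standard Gaussian sequence that lie in $Q$. With probability close to one it has the following four properties.

1. *$X/\sqrt n$ has RIP$(K,1/40)$.* By (10), with high probability $X$ is a submatrix of the matrix of the first $2N$ Gaussian vectors.

2. *The singular values of $X/\sqrt N$ lie in $[39/40,41/40]$.* The columns are i.i.d., symmetric and subgaussian with an absolute constant. By (10) and the Cauchy–Schwarz inequality, their covariance is within $C/n$ of $I$. Since $N/n$ is large, [15, Theorem 4.6.1] applies.

3. *At least $k$ columns lie in $Q/2$.* This follows from (10).

4. *$X(\mathcal B_1)\supset(1-\eta)Q\cap\frac12\sqrt L\,\mathcal B_2$.* Let $y$ belong to the right-hand side and let $E=\{\xi\in Q:\langle\xi-y,w\rangle\ge0\}$. By (10), $\mathbb P(g+y\in E)\ge1/4$. The density of $g+y$ with respect to the law of $g$ has second moment $e^{\|y\|_2^2}$. By Cauchy–Schwarz, $\mathbb P(g\in E)\ge e^{-L/4}/16\ge e^{-L/2}$, and Lemma 3.3 applies.

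Fix such an $X$ and put
$$\Phi_0=X/\sqrt n,\qquad R=(XX^T/N)^{-1/2},\qquad\Phi=R\Phi_0.$$
Then $\Phi\Phi^T=\frac NnI$, and $\Phi\in\mathcal R$ by properties 1 and 2. By (7) we may assume $\tau\le\sqrt L/4$.

Let $\Psi\in\mathcal A(M,1)$ and $\Psi_0=R^{-1}\Psi\in\mathcal A(M,2)$. Multiplying the constraint by $R$ does not change the minimisers, so $A(\Phi_0,\Psi_0)\le2A(\Phi,\Psi)$.

By (9), each column $\psi$ of $\Psi_0$ has $|\langle\psi,u_i\rangle|>\tau/\sqrt n$ for fewer than $n$ indices $i$. Hence some $i\le J$ satisfies $\|\Psi_0^Tu_i\|_\infty\le\tau/\sqrt n$. The columns of $X$ lie in $Q$, so $u=\sqrt n\,u_i/\tau$ satisfies the hypothesis of Lemma 3.2 for $(\Phi_0,\Psi_0)$. Let $r=\tau u_i/\sqrt n$, so that $\langle u,r\rangle=1$.

Let $x$ equal $\beta/k$ on $k$ columns given by property 3, and zero elsewhere. Then
$$\tau u_i+Xx\in(1+\beta/2)Q,\qquad\|\tau u_i+Xx\|_2\le\tau+1.1\beta\sqrt{n/k}\le\sqrt L/2.$$
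By property 4,
$$\|r+\Phi_0x\|_{\Phi_0}\le\frac{1+\beta/2}{1-\eta}\le1+\frac{3\beta}4.$$
Lemma 3.2 gives $A(\Phi_0,\Psi_0)\ge\beta\sqrt n/(8\tau\sqrt k)\ge c\sqrt{L/\log M}$. ∎

## 6 Standard matrices

*Proof of Theorem 2.5(a).* Let
$$d=\max\big(1,\lfloor\min(t/4,\,L^2/n)\rfloor\big)\le L.$$
If $d=1$, take the columns of the identity. Otherwise take a $1/2$-net with at most $5^d$ points in the unit sphere of each $d$-dimensional coordinate subspace. In that case $d\le t/4$, so the number of columns is at most $(5en/d)^d\le M$. Add zero columns if necessary. In both cases
$$\|\Psi w\|_1\le\sqrt d\,\|w\|_1,\qquad\|y\|_\Psi\le2\|y\|_2\ \text{ for $d$-sparse }y.\tag{11}$$

Let $\mathcal F$ consist of the coordinate subspaces of dimension $m=\lfloor\varepsilon n\rfloor$. Here $\varepsilon\le1/2$ is chosen so that $\binom nm\le e^{c_1n/4}$, with $c_1$ the constant of Section 1 for $\delta=1/10$. After any $m$ rows of $\Phi$ are deleted, the remaining matrix is standard up to normalisation. A union bound shows that, with overwhelming probability, all these renormalised matrices and $\Phi$ itself have RIP$(K,1/10)$. This gives (i) of Lemma 3.1.

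By (4) and (11), deleting the $m$ largest entries of $\Psi w$ leaves a vector of norm at most $\sqrt{d/m}\,\|w\|_1$. For small $\kappa$ we have $dK\le256\kappa n\le m$, which gives (ii).

It remains to estimate $\|r\|_\Gamma$. Let $s=\lfloor\min(\sqrt{nd},L)\rfloor$ and write $r=r'+r''$, where $r'$ consists of the $s$ largest entries. Since $\|r''\|_\infty\le\|r\|_2/\sqrt s$ and $s\le L$, inclusion (3) gives
$$\|r''\|_\Phi\le C\sqrt{n/s}\,\|r\|_2.$$
Splitting $r'$ into blocks of at most $d$ coordinates and using (11), we get
$$\|r'\|_\Psi\le2\sqrt{\lceil s/d\rceil}\,\|r\|_2\le C\sqrt{n/s}\,\|r\|_2.$$
So Lemma 3.1 yields $A(\Phi,\Psi)\le C(1+\sqrt{L/s})$. Since $d\ge\frac12\min(t/4,L^2/n)$, this is the required bound. For $M=n$ we have $t\le1$, hence $d=1$ and $\Psi=I$. ∎

For the converse we need a sparse sign vector that is almost orthogonal to all the auxiliary columns.

**Lemma 6.1** *Let $n\le M\le e^n$ and suppose that $p=128\sqrt{t(M)/n}\le1$. For every $\Psi\in\mathcal A(M,1)$ there is $v\in\{0,\pm1\}^n$ with $s$ nonzero entries such that*
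$$pn/2\le s\le2pn,\qquad\|\Psi^Tv\|_\infty\le s/\sqrt n.$$

*Proof.* Let the $v_i$ be independent, equal to $\pm1$ with probability $p/2$ each, and zero otherwise. With $q=\log(e/p)$ we have
$$\mathbb Ee^{\lambda v_i}=1+p(\cosh\lambda-1)\le e^{2\lambda^2/q}.$$
This is an inequality of Kearns–Saul type [8]. For $|\lambda|\le q/2$ it follows from $p(\cosh\lambda-1)\le\frac12\lambda^2e^{1-q/2}\le\lambda^2/q$. For $|\lambda|>q/2$ it follows from $\mathbb Ee^{\lambda v_i}\le e^{|\lambda|}$. Hence
$$\mathbb P\big(\|\Psi^Tv\|_\infty>p\sqrt n/2\big)\le2Me^{-p^2nq/32}.$$
The function $p\log(e/p)$ increases on $(0,1]$, so $pq\ge\frac12\sqrt{t/n}\,\log(en/t)$. Thus $p^2nq\ge64\log M$, and the probability above is at most $2/M$. By Chebyshev's inequality, $|s-pn|>pn/2$ has probability at most $4/(pn)\le1/2$. Any $v$ outside these two events has the required properties. ∎

*Proof of Theorem 2.5(b).* Write $\Phi=X/\sqrt n$. We claim that there is an absolute $c_0\in(0,1]$ such that, with overwhelming probability, $\Phi\in\mathcal R$ and the following holds for every $v\in\{0,\pm1\}^n$ whose support $T$ has at most $L/4$ elements.

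1. At least $k$ columns of $X$ agree with $-v$ on $T$.
2. $X(\mathcal B_1)$ contains $v+y$ for every $y\in c_0(\mathcal B_\infty\cap\sqrt L\,\mathcal B_2)$ that vanishes on $T$.

The expected number of columns in property 1 is at least $ne^{3L/4}$. So it follows from Chernoff's inequality and a union bound over at most $3^n$ vectors $v$.

For property 2 we use Montgomery-Smith's inequality [11]. It says that there is an absolute $c_2\in(0,1)$ such that a random sign vector $\xi$ satisfies, for all $w$ and all $\lambda>0$,
$$\mathbb P\Big(\langle\xi,w\rangle\ge c_2\max_{y\in\mathcal B_\infty\cap\lambda\mathcal B_2}\langle y,w\rangle\Big)\ge c_2e^{-\lambda^2/c_2}.$$
We require $\xi=v$ on $T$, and apply this inequality outside $T$ with $\lambda^2=c_2L/8$. For $c_0=c_2\sqrt{c_2/8}$ and large $L$ we obtain
$$\mathbb P(\langle\xi-v-y,w\rangle\ge0)\ge2^{-L/4}c_2e^{-L/8}\ge e^{-L/2}.$$
Lemma 3.3 now gives property 2 for all $v$ and $y$ at once.

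Fix such an $X$ and any $\Psi\in\mathcal A(M,1)$. Let $p=128\sqrt{t/n}$. If $2pn>L/4$, then $L^2/(nt)$ is bounded and (7) suffices. Otherwise $p\le1$, and Lemma 6.1 gives $v$ with support $T$ of size $s\le L/4$. Put
$$u=\sqrt n\,v/s,\qquad r=v/\sqrt n.$$
Then $u$ satisfies the hypothesis of Lemma 3.2, $\langle u,r\rangle=1$ and $\|r\|_2=\sqrt{s/n}$.

Let $\beta=c_0\sqrt\kappa/4$. Let $x$ equal $\beta/k$ on $k$ columns given by property 1, and zero elsewhere. Then $v+Xx=(1-\beta)v+y$, where $y$ vanishes on $T$ and
$$\|y\|_\infty\le\beta\le c_0/4,\qquad\|y\|_2\le1.1\beta\sqrt{n/k}\le c_0\sqrt L/2.$$
Property 2, applied to $y/(1-\beta)$, gives $\|r+\Phi x\|_\Phi\le1-\beta$. By Lemma 3.2 and $s\le256\sqrt{nt}$,
$$A(\Phi,\Psi)\ge\beta\sqrt{\frac n{ks}}\ge c\Big(\frac{L^2}{nt}\Big)^{1/4}.$$
Together with (7) this proves the theorem. ∎

## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM 36 (1989), 929–965.

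[2] E. Candès, J. Romberg, T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math. 59 (2006), 1207–1223.

[3] B. Carl, A. Pajor, *Gelfand numbers of operators with values in a Hilbert space*, Invent. Math. 94 (1988), 479–504.

[4] R. DeVore, G. Petrova, P. Wojtaszczyk, *Instance-optimality in probability with an $\ell_1$-minimization decoder*, Appl. Comput. Harmon. Anal. 27 (2009), 275–288.

[5] S. Foucart, H. Rauhut, **A Mathematical Introduction to Compressive Sensing**, Birkhäuser 2013.

[6] E. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR Sbornik 64 (1989), 85–96.

[7] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, H. Rauhut, *On the geometry of polytopes generated by heavy-tailed random vectors*, arXiv:1907.07258.

[8] M. Kearns, L. Saul, *Large deviation methods for approximate probabilistic inference*, Proc. UAI 1998.

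[9] J. Laska, M. Davenport, R. Baraniuk, *Exact signal recovery from sparsely corrupted measurements through the pursuit of justice*, Proc. Asilomar Conference 2009.

[10] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math. 195 (2005), 491–523.

[11] S. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc. 109 (1990), 517–522.

[12] M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka, *The Noise Collector for sparse recovery in high dimensions*, Proc. Natl. Acad. Sci. USA 117 (2020), 11226–11232.

[13] H. B. Petersen, P. Jung, *Robust instance-optimal recovery of sparse signals at unknown noise levels*, arXiv:2008.08385.

[14] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. 62 (1967), 626–633.

[15] R. Vershynin, **High-Dimensional Probability**, Cambridge University Press 2018.

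[16] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math. 10 (2010), 1–13.

[17] P. Wojtaszczyk, *Stability of $\ell_1$ minimisation in compressed sensing*, SPARS'09, Saint Malo 2009, HAL inria-00369340.
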